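\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\N{\mathcal{N}}
\def\C{\mathcal{C}}
\def\W{\mathbf{W}}
\def\bp{\boldsymbol{\pi}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Wasserstein barycenters for linearly invariant classes of distributions: a computational dichotomy and the exact approximation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask for which distributions the Wasserstein barycenter can be computed as it is for Gaussian measures. We consider any class of centered measures with finite second moments that is closed under linear maps between spaces of arbitrary dimensions; the dimension and the number of measures are part of the input. If the class consists of Gaussian scale mixtures with one common mixing law, a barycenter is given by the Gaussian matrix problem. For every other class we prove that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm can always sample from a measure that is closer to the barycenter, by a fixed factor, than the Dirac mass at the origin. This persists under regularization by the Boltzmann entropy or a Tsallis entropy with $q<1$. Assuming $\mathrm{P}\ne\mathrm{NP}$, we also find, for every class, the exact threshold for approximating the variance of the unregularized barycenter. The results are applied to $\varphi$-exponential measures on subspaces, product measures and log-concave measures.
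\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Computation of regularized barycenters}
Let $\mu_1,\dots,\mu_n$ be centered probability measures on $\R^d$ with covariance matrices $A_1,\dots,A_n$, and let $\lambda_1,\dots,\lambda_n$ be positive weights of sum one. The subject of this paper is the problem
\begin{equation}\label{eq:problem}
\min_{\rho\in\mathcal P_2(\R^d)}\ \frac12\sum_{i=1}^n\lambda_iW_2^2(\rho,\mu_i)+\gamma F(\rho),
\end{equation}
where $W_2$ is the quadratic Wasserstein distance and $\gamma\ge0$. Its solutions for $\gamma=0$ are the barycenters. The functional $F$ is the negative Boltzmann entropy, a Tsallis entropy with $0<q<1$, or the negative entropy of the Gaussian measure with the same covariance:
\begin{gather*}
F_1(\rho)=\int\rho\log\rho,\qquad F_q(\rho)=\int\frac{\rho^{1-q}-1}{1-q}\,\rho,\\
F_{\rm cov}(\rho)=-\tfrac12\log\det(2\pi e\Cov\rho).
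\end{gather*}
The first two equal $+\infty$ if $\rho$ has no density. For nondegenerate Gaussian inputs and $F=F_1$, the solution is $\N(0,X)$, where
\begin{equation}\label{eq:matrix}
X-\gamma I=\sum_{i=1}^n\lambda_i\big(X^{1/2}A_iX^{1/2}\big)^{1/2}.
\end{equation}
We want to know which other inputs admit an efficient solution, and how much can be computed for those that do not.

\subsection{Literature review}
Wasserstein barycenters were introduced by Agueh and Carlier \cite{AC}, and the regularized problem by Bigot, Cazelles and Papadakis \cite{BCP}; see also \cite{CEK}. For Gaussian inputs the problem reduces to a convex problem over matrices \cite{AC,BJL}, for which fast algorithms are known \cite{AE,ACGS,Afham}. For $\gamma=0$ the same reduction holds within one elliptical family on a fixed space $\R^d$ \cite{Gelbrich,AE}. Closure of more general location-scatter families is examined in \cite{Aldrigo}. Kum, Duong, Lim and Yun \cite{KDLY} set out to find a large class of measures whose regularized barycenters can be described and computed in the Gaussian manner. They derived \eqref{eq:matrix} and its analogue for $q$-Gaussian measures, and treated $\varphi$-exponential measures for $\gamma=0$. Their question is our starting point.

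In the opposite direction, Altschuler and Boix-Adser\`a \cite{AB} proved that the optimal value is NP-hard to compute for general finitely supported inputs, and hard to approximate to inverse polynomial accuracy. Their reduction chooses the shapes of the inputs, so it does not apply to a prescribed family. For one family, the symmetric two-point measures, a sharp result is known in another language. The problem is then to maximize a positive semidefinite quadratic form over $\{-1,1\}^n$. Nesterov \cite{Nesterov} achieved the ratio $2/\pi$, and Bri\"et, Regev and Saket \cite{BRS}, building on \cite{GRSW}, showed that it is NP-hard to do better. Theorem~\ref{thm:main2} below contains this case, and its proof uses their decoding argument. It is similar in spirit to Raghavendra's theorem on constraint satisfaction \cite{Rag}, but does not need the unique games conjecture. The related question of which correlation matrices are compatible with given marginals is studied in \cite{DL,WWW}.

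\subsection{Linear classes and Gaussian scale mixtures}
A \emph{linear class} is a set $\C$ of centered probability measures with finite second moments on the spaces $\R^r$, $r\ge1$, not all of them Dirac masses, such that $B_\#\mu\in\C$ whenever $\mu\in\C$ and $B$ is a linear map into some $\R^d$. Members of $\C$ with identity covariance are called \emph{generators}. Every member is a linear image of a generator.

To speak of algorithms, we fix a finite list $\nu_1,\dots,\nu_K$ of generators. An \emph{instance} consists of rational weights $\lambda_i$, indices $k_i$, and rational matrices $B_i$ with $d$ rows. It represents the inputs $\mu_i=(B_i)_\#\nu_{k_i}$. Both $n$ and $d$ belong to the instance, while the algorithm may depend on the list. A \emph{sampler} is a randomized polynomial-time algorithm that returns a point of $\Q^d$. Our hardness results assert the existence of a hard list. If $\C$ consists of the linear images of some given generators, the list can be chosen among them.

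For a probability measure $\sigma$ on $[0,\infty)$ with finite second moment, let $\N_\sigma(A)$ be the law of $SY$, where $S\sim\sigma$ and $Y\sim\N(0,A)$ are independent. We define the \emph{defect} of $\C$ by
\begin{equation}\label{eq:defect}
\Delta(\C):=\min_\sigma\ \sup_{\mu\in\C,\ \mu\neq\delta_0}\frac{W_2^2\big(\mu,\N_\sigma(\Cov\mu)\big)}{\tr\Cov\mu}\in[0,1].
\end{equation}
The minimum is attained by Lemma~\ref{lem:minimax}. Thus $\Delta(\C)=0$ exactly when $\C$ consists of Gaussian scale mixtures with one common mixing law.

\subsection{Main results of the paper}
For positive semidefinite $X$ put
\[
f_i(X):=\tr\big(X^{1/2}A_iX^{1/2}\big)^{1/2},\qquad g(X):=2\sum_{i=1}^n\lambda_if_i(X)-\tr X .
\]
The function $g$ is concave, and its maximization is a semidefinite program. Our first result is a dichotomy: either this program gives a barycenter exactly, or in the worst case no efficient method improves on the trivial answer $\delta_0$.

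\begin{theorem}\label{thm:main1}
Let $\C$ be a linear class and $\gamma\ge0$.
\begin{enumerate}
\item Suppose that $\Delta(\C)=0$, with mixing law $\sigma$, and that $\gamma=0$ or $F=F_{\rm cov}$. For inputs in $\C$, problem \eqref{eq:problem} is solved by $\N_\sigma(X)$, where $X$ maximizes $g(X)+\gamma\log\det X$ (the last term is absent if $\gamma=0$). For $\gamma>0$, $X$ is the unique positive definite solution of \eqref{eq:matrix}.
\item Suppose that $\Delta(\C)>0$ and $\mathrm{NP}\neq\mathrm{RP}$. Let $F$ be any of $F_1,F_q,F_{\rm cov}$, and let $\varepsilon\in(0,1)$. For some finite list of generators, there is no sampler whose output law $\rho'$ satisfies, on every instance,
\begin{equation}\label{eq:informative}
W_2(\rho',\rho_*)\le(1-\varepsilon)\,W_2(\delta_0,\rho_*)
\end{equation}
for some solution $\rho_*$ of \eqref{eq:problem}.
\end{enumerate}
\end{theorem}

The first part is essentially known and is included to complete the dichotomy. The second part holds however small the defect is. In contrast, the difficulty of estimating the size of the barycenter varies continuously with the defect. For $\gamma=0$ all barycenters have the same variance $V=\int|x|^2d\rho_*$. Let $V_\N:=\max g$ be this variance for the Gaussian inputs $\N(0,A_i)$.

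\begin{theorem}\label{thm:main2}
Let $\C$ be a linear class, $\Delta=\Delta(\C)$ and $\gamma=0$.
\begin{enumerate}
\item All inputs in $\C$ satisfy $(1-\Delta)V_\N\le V\le V_\N$, and the constant $1-\Delta$ is the best possible.
\item Consider the task of computing a number in $[\alpha V,V]$, for fixed $\alpha\in(0,1]$. If $\alpha<1-\Delta$, it can be done in polynomial time for every finite list of generators. If $\alpha>1-\Delta$, it is NP-hard for some finite list.
\end{enumerate}
\end{theorem}

These statements collect Theorems~\ref{thm:positive}, \ref{thm:value} and \ref{thm:sampling}. We then evaluate the defect in several cases. The linear images of a fixed $q$-Gaussian measure have zero defect if and only if $q\ge1$. The linear images of the powers $\nu^{\otimes r}$ of a law on $\R$ have zero defect only if $\nu$ is Gaussian. The class of all centered log-concave measures has $0<\Delta<1$.

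Both hardness results rest on one construction. Given a subspace of coefficient vectors and $\pi\in\C$, we build inputs whose barycenter selects a random $b$ in the subspace such that the sum $\sum_jb_j\xi_j$ of independent samples from $\pi$ is as close in law to $\pi$ as possible. Coordinate vectors reproduce $\pi$, whereas vectors with small entries produce Gaussian scale mixtures. This is the origin of $\Delta$. Theorem~\ref{thm:main1} needs a further stability result, Proposition~\ref{prop:rigid}: every nearly optimal $b$ is nearly sparse. A point that is even weakly correlated with the barycenter then reveals large coordinates, and these decide an NP-hard problem.

Three restrictions should be kept in mind.
\begin{enumerate}[(i)]
\item The hard instances have many inputs, each of low rank or badly conditioned (Remark~\ref{rem:full}). For $q<1$ they are $q$-Gaussian measures on proper subspaces, so there is no conflict with the formulas of \cite{KDLY}.
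\item The ratio in Theorem~\ref{thm:main2} concerns $V$, and not the minimal cost $\sum_i\lambda_i\tr A_i-V$.
\item We do not determine the complexity of \eqref{eq:problem} for non-Gaussian classes of zero defect when $\gamma>0$ and $F$ is $F_1$ or $F_q$.
\end{enumerate}

\subsection{Organization of the paper}
Section~\ref{sec:prelim} gathers the tools. Section~\ref{sec:positive} compares barycenters with Gaussian scale mixtures. Section~\ref{sec:value} establishes the threshold for the variance, and Section~\ref{sec:sampling} the hardness of locating the barycenter. Section~\ref{sec:examples} treats particular classes.

\section{Wasserstein barycenters, the defect and Smooth Label Cover}\label{sec:prelim}
This section fixes notation and recalls the facts that we need. We write $m_2(\rho)=\int|x|^2d\rho$, and $\|Y\|=(\E|Y|^2)^{1/2}$ for a random vector $Y$. Couplings with a common marginal are glued without further comment.

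\subsection{The variance of a barycenter}
Let $T(\rho,\mu)$ be the maximum of $\E\langle Y,\xi\rangle$ over couplings of $Y\sim\rho$ and $\xi\sim\mu$. Barycenters are the maximizers of the \emph{gain}
\[
G(\rho):=\sum_i\lambda_i\big(W_2^2(\delta_0,\mu_i)-W_2^2(\rho,\mu_i)\big)=2\sum_i\lambda_iT(\rho,\mu_i)-m_2(\rho).
\]
For any coupling of $Y\sim\rho$ and $\xi_i\sim\mu_i$, with $\bar\xi=\sum_i\lambda_i\xi_i$, we have
\begin{equation}\label{eq:gain}
G(\rho)\ge\|\bar\xi\|^2-\|Y-\bar\xi\|^2,
\end{equation}
with equality if every pair $(Y,\xi_i)$ is optimally coupled. Hence, as in \cite{AC},
\[
V=\max G=\max_{\xi_i\sim\mu_i}\|\bar\xi\|^2 .
\]
We call $\rho$ an \emph{$\eta$-barycenter} if $G(\rho)\ge(1-\eta)V$. The coupling that gives equality in \eqref{eq:gain} then satisfies
\begin{equation}\label{eq:near}
\|\bar\xi\|^2\ge(1-\eta)V,\qquad\|Y-\bar\xi\|^2\le\eta V.
\end{equation}

\subsection{The Gaussian problem}
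Gelbrich's inequality \cite{Gelbrich} states that $W_2$ does not increase when two measures are replaced by the Gaussian measures with the same means and covariances. It gives
\begin{equation}\label{eq:gelbrich}
G(\rho)\le g(\Cov\rho),
\end{equation}
with equality if $\rho$ and all $\mu_i$ are centered Gaussian. Thus $V\le V_\N$. With the block matrix $B=[\lambda_1B_1\ \cdots\ \lambda_nB_n]$,
\[
V_\N=\max\{\tr(BRB^T):\ R\succeq0,\ \text{all diagonal blocks of $R$ equal }I\}.
\]
The feasible set is bounded and contains a unit ball of its affine hull around $I$, and $V_\N\ge\sum_i\lambda_i^2\tr A_i$. So the ellipsoid method \cite{GLS} finds a feasible $R$ of value at least $(1-\eta)V_\N$, in time polynomial in the size of the instance and $\log(1/\eta)$. By \eqref{eq:gain} for Gaussian inputs, $X=BRB^T$ then satisfies $g(X)\ge(1-\eta)V_\N$.

\subsection{A dual formula for the defect}
For tuples $\bp=(\pi_1,\dots,\pi_K)$ and $\bp'$ of centered measures on $\R^m$, set $\W(\bp,\bp')^2=\sum_kW_2^2(\pi_k,\pi_k')$. We call $\bp$ a \emph{system} if $\sum_km_2(\pi_k)=1$, and we put
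\[
\N_\sigma\bp:=\big(\N_\sigma(\Cov\pi_k)\big)_k,\qquad D(\bp):=\inf_\sigma\W(\bp,\N_\sigma\bp).
\]
For $\sigma=\delta_1$ we write $\N\bp$. A system in $\C$ is \emph{rational} if $\pi_k=(C_k)_\#\nu_k$ with generators $\nu_k$ and rational matrices $C_k$.

\begin{lemma}\label{lem:minimax}
The minimum in \eqref{eq:defect} is attained, and $\Delta(\C)$ is the supremum of $D(\bp)^2$ over the rational systems in $\C$.
\end{lemma}
\begin{proof}
By scaling, only measures with $m_2(\mu)=1$ matter in \eqref{eq:defect}. For these, the function $\sigma\mapsto W_2^2(\mu,\N_\sigma(\Cov\mu))$ is convex and weakly lower semicontinuous. It equals $1$ at $\delta_0$ and exceeds $1$ if $m_2(\sigma)>4$. We may therefore restrict $\sigma$ to the weakly compact convex set $\{m_2\le4\}$, and the minimum is attained.

The supremum over $\mu$ equals the supremum over finite averages $\sum_kw_kW_2^2(\mu^k,\N_\sigma(\Cov\mu^k))$, and the minimax theorem \cite{Fan} exchanges it with the minimum. Dilating $\mu^k$ by $\sqrt{w_k}$ and embedding these measures in a common $\R^m$ turns such an average into $\W(\bp,\N_\sigma\bp)^2$ for a system $\bp$. Finally, if $\pi_k=(C_k)_\#\nu_k$, then $D(\bp)$ is a $3$-Lipschitz function of $(C_k)$ on the Frobenius unit sphere, in which rational points are dense.
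\end{proof}

\subsection{Smooth Label Cover}
An instance of Smooth Label Cover is a regular graph $(U,\mathcal E)$ with maps $\chi_{ev}:\{1,\dots,\ell\}\to\{1,\dots,\ell'\}$, one for each edge $e$ and endpoint $v$. A labeling $j:U\to\{1,\dots,\ell\}$ satisfies $e=vw$ if $\chi_{ev}(j(v))=\chi_{ew}(j(w))$.

\begin{theorem}[{\cite{Khot,GRSW}; see \cite[Theorem 2.1]{BRS}}]\label{thm:slc}
For all $\zeta,s>0$ there are $\ell,\ell'$, and an integer $t$ depending only on $\zeta$, for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies less than a fraction $\zeta$ of them. This holds for instances with the following properties.
\begin{enumerate}[(a)]
\item For each $v$ and $j\ne j'$, at most a fraction $s$ of the edges $e$ at $v$ have $\chi_{ev}(j)=\chi_{ev}(j')$.
\item Every fiber of every $\chi_{ev}$ has at most $t$ elements.
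\item For every $\theta>0$, any $\theta|U|$ vertices span at least $\theta^2|\mathcal E|/2$ edges.
\end{enumerate}
\end{theorem}

We call a vector $a$ \emph{$\tau$-peaked} if $|a|\le1/\tau$ and $\max_j|a_j|\ge\tau$. The next statement follows from the decoding argument of \cite{GRSW,BRS}, which we repeat in the form required here.

\begin{proposition}\label{prop:subspace}
For $\tau\in(0,1)$ and an integer $p\ge1$ there is $L$ such that, given a finite set $U$ and a rational subspace $H\subset(\R^L)^U$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] $H$ contains $b^1,\dots,b^p$ such that, for each $v\in U$, the vectors $b^1_v,\dots,b^p_v$ are distinct coordinate vectors.
\item[No:] for every $b\in H$, at most $\tau|U|$ of the vectors $b_v$ are $\tau$-peaked.
\end{description}
\end{proposition}
\begin{proof}
Let $\theta=\tau/p$ and $\zeta=\theta^2\tau^8/64$. Take $t=t(\zeta)$, and choose $s$ with $s(16t^2/\tau^4)^2\le\theta^2/4$. Given an instance from Theorem~\ref{thm:slc}, let $H_0$ consist of all $a\in(\R^\ell)^U$ such that
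\[
\sum_{\chi_{ev}(j)=c}a_{v,j}=\sum_{\chi_{ew}(j)=c}a_{w,j}\qquad\text{for all }e=vw\text{ and all }c.
\]
Put $L=p\ell$ and $H=H_0^p$. A labeling that satisfies all edges gives an element of $H_0$ made of coordinate vectors. Placing it in each of the $p$ blocks in turn yields the Yes case.

Suppose that the No case fails. Then for some $a\in H_0$ the set $U'$ of vertices with $\tau$-peaked $a_v$ has at least $\theta|U|$ elements. For $v\in U'$ let
\[
I_v=\{j:|a_{v,j}|\ge\tau/(4t)\},\qquad J_v=\{j:|a_{v,j}|\ge\tau/2\},
\]
so that $|I_v|\le16t^2/\tau^4$ and $1\le|J_v|\le4/\tau^4$. By (a) and (c), at least $\theta^2|\mathcal E|/4$ edges $e=vw$ inside $U'$ have $\chi_{ev}$ injective on $I_v$ and $\chi_{ew}$ injective on $I_w$. For such an edge, pick $j$ with $|a_{v,j}|\ge\tau$ and let $c=\chi_{ev}(j)$. By (b), the two sums above have modulus at least $3\tau/4$, and so $J_w$ meets $\chi_{ew}^{-1}(c)$. Independent uniform labels from the sets $J_v$ therefore satisfy this edge with probability at least $\tau^8/16$. Hence some labeling satisfies a fraction at least $\zeta$ of all edges.
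\end{proof}

\section{Barycenters and Gaussian scale mixtures}\label{sec:positive}
In this section we show that the solution of the Gaussian problem, combined with the best mixing law for $\C$, achieves a fraction $1-\Delta$ of the optimal gain.

\begin{theorem}\label{thm:positive}
Let $\sigma$ attain the minimum $\Delta$ in \eqref{eq:defect}, and let $\mu_1,\dots,\mu_n\in\C$.
\begin{enumerate}
\item If $X$ maximizes $g$, then $(1-\Delta)V_\N\le G(\N_\sigma(X))\le V\le V_\N$.
\item If $\Delta=0$, then $G(\N_\sigma(X))=g(X)$ for all $X\succeq0$, and the first part of Theorem~\ref{thm:main1} holds.
\end{enumerate}
\end{theorem}

The proof uses a reverse form of Gelbrich's inequality.

\begin{lemma}\label{lem:reverse}
For all $X\succeq0$ we have $2T(\N_\sigma(X),\mu_i)\ge(1+m_2(\sigma)-\Delta)f_i(X)$.
\end{lemma}
\begin{proof}
Write $\mu_i=B_\#\nu$ with a generator $\nu$, and put $M=(B^TXB)^{1/2}$, so that $\tr M=f_i(X)$. Take $Y\sim\N(0,X)$ and a standard Gaussian $Z$ with $B^TY=MZ$, and let $S\sim\sigma$ be independent of both. The measure $(M^{1/2})_\#\nu$ lies in $\C$ and has covariance $M$. So there is $\xi\sim\nu$ with
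\[
\|M^{1/2}\xi-SM^{1/2}Z\|^2\le\Delta\tr M.
\]
The left side equals $(1+m_2(\sigma))\tr M-2\E\langle B\xi,SY\rangle$, where $B\xi\sim\mu_i$ and $SY\sim\N_\sigma(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
If $X$ maximizes $g$, then $t\mapsto g(t^2X)$ is maximal at $t=1$. Hence $\sum_i\lambda_if_i(X)=\tr X=V_\N$, and Lemma~\ref{lem:reverse} gives
\[
G(\N_\sigma(X))\ge(1+m_2(\sigma)-\Delta)V_\N-m_2(\sigma)V_\N=(1-\Delta)V_\N.
\]
With \eqref{eq:gelbrich}, this proves the first part.

If $\Delta=0$, then $m_2(\sigma)=1$ and $\N_\sigma(X)$ has covariance $X$. By Lemma~\ref{lem:reverse}, it attains equality in \eqref{eq:gelbrich}. So for $\gamma=0$ or $F=F_{\rm cov}$, problem \eqref{eq:problem} reduces to maximizing $g+\gamma\log\det$. For $\gamma>0$ this function is strictly concave on the positive definite cone and tends to $-\infty$ at the boundary and at infinity. If $A_i=BB^T\neq0$ with $B$ injective, then $2\nabla f_i(X)=B(B^TXB)^{-1/2}B^T$, and so
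\[
2X^{1/2}\nabla f_i(X)X^{1/2}=(X^{1/2}A_iX^{1/2})^{1/2}.
\]
Thus \eqref{eq:matrix} is the equation of the unique critical point, as in \cite{KDLY}.
\end{proof}

\section{The approximation threshold for the variance}\label{sec:value}
Here we show that the constant $1-\Delta$ cannot be improved, either as an inequality or by another algorithm. Together with Theorem~\ref{thm:positive} and the computability of $V_\N$, the following result proves Theorem~\ref{thm:main2}.

\begin{theorem}\label{thm:value}
Let $\Delta=\Delta(\C)>0$ and $0<\varepsilon<\Delta/2$. For some finite list of generators the following hold.
\begin{enumerate}
\item Given an instance with equal weights and a positive integer $\Lambda$, it is NP-hard to distinguish $V\ge(1-\varepsilon)\Lambda$ from $V\le(1-\Delta+\varepsilon)\Lambda$.
\item There are an instance and $\Lambda>0$ with $V_\N\ge(1-\varepsilon)\Lambda$ and $V\le(1-\Delta+\varepsilon)\Lambda$.
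\end{enumerate}
\end{theorem}

The proof follows two lemmas, which are also used in Section~\ref{sec:sampling}.

\subsection{Random linear combinations}
Let $b$ be a random vector in some $\R^L$ with $\|b\|<\infty$. For a centered measure $\pi$, let $\pi^b$ be the law of $\sum_jb_j\xi_j$, where the $\xi_j\sim\pi$ are independent of each other and of $b$. Put $\bp^b=(\pi_k^b)_k$. Then $m_2(\pi^b)=\|b\|^2m_2(\pi)$. Using independent copies of optimal couplings, we also get
\begin{equation}\label{eq:lip}
\W\big(\bp^b,(\bp')^b\big)\le\|b\|\,\W(\bp,\bp'),
\end{equation}
since all cross terms vanish. For a fixed system $\bp$ we set
\[
u(t):=\sup\Big\{\sum_k\E\big[|\xi_k|^2\one_E\big]:\ \xi_k\sim\pi_k,\ \Pb(E)\le t\Big\}.
\]
Square integrability gives $u(t)\to0$ as $t\to0$.

\begin{lemma}\label{lem:spread}
Let $\bp$ be a system and $\eta>0$. There is $\tau\in(0,1)$ such that every random vector $b$, of any dimension, with $\|b\|\le2$ and $\Pb(b\text{ is $\tau$-peaked})\le\tau$ satisfies $\W(\bp,\bp^b)\ge D(\bp)-\eta$.
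\end{lemma}
\begin{proof}
The event $E=\{\max_j|b_j|\ge\tau\}$ has probability at most $\tau+4\tau^2\le5\tau$. Let $b'=b\one_{E^c}$. In optimal couplings of $\pi_k$ and $\pi_k^b$, replace the second variable by $0$ on $E$. This shows that
\[
\W(\bp,\bp^{b'})^2\le\W(\bp,\bp^b)^2+u(5\tau).
\]
Let $w(t)$ be the supremum of $\W(\bp^a,\N\bp)$ over deterministic unit vectors $a$, of any dimension, with $\max_j|a_j|\le t$. By Lindeberg's theorem and the equality of second moments, $w(t)\to0$ as $t\to0$. If $\max_j|a_j|<\tau$, then considering $|a|\ge\sqrt\tau$ and $|a|<\sqrt\tau$ separately gives
\[
\W(\bp^a,\N_{\delta_{|a|}}\bp)^2\le|a|^2w(\sqrt\tau)^2+4\tau .
\]
We average over $a=b'$ and use the joint convexity of $W_2^2$. If $\sigma$ is the law of $|b'|$, this gives $\W(\bp^{b'},\N_\sigma\bp)^2\le4w(\sqrt\tau)^2+4\tau$. Therefore
\[
D(\bp)\le\W(\bp,\bp^b)+\sqrt{u(5\tau)}+2w(\sqrt\tau)+2\sqrt\tau,
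\]
and it remains to take $\tau$ small.
\end{proof}

\subsection{From subspaces to barycenters}\label{sec:construction}
Fix a rational system $\pi_k=(C_k)_\#\nu_k$, $k\le K$, on $\R^m$, and $\kappa\in(0,1/4)$. Choose points $y_k(1),\dots,y_k(h)\in\Q^m$ whose empirical measures $\tilde\pi_k$ are centered and satisfy $\W(\bp,\tilde\bp)\le\kappa$. Then
\[
\vartheta:=\Big(\sum_km_2(\tilde\pi_k)\Big)^{1/2}\in[1/2,2].
\]
Choose $p$ so large that the empirical measures $\hat\pi_k$ of $p$ independent samples from $\tilde\pi_k$ satisfy $\E\,\W(\tilde\bp,\hat\bp)^2\le\kappa^2$. All these data are constants of the reduction.

Given a rational subspace $H\subset(\R^L)^U$, let $\Omega=\{1,\dots,h\}^L$. The inputs will be indexed by $i=(v,k,\omega)\in U\times\{1,\dots,K\}\times\Omega$. Put
\[
\Lambda=|U||\Omega|,\qquad n=K\Lambda,\qquad d=mn,
\]
and let $\iota_i:\R^m\to\R^d=(\R^m)^n$ be the inclusion of the $i$-th block. Define $\Phi:(\R^L)^U\to\R^d$ by
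\[
(\Phi b)_{v,k,\omega}=\sum_{j=1}^Lb_{v,j}\,y_k(\omega_j).
\]
Since the $\tilde\pi_k$ are centered,
\begin{equation}\label{eq:iso}
\frac{|\Phi b|^2}{\Lambda}=\frac{\vartheta^2}{|U|}\sum_{v\in U}|b_v|^2 .
\end{equation}
Let $P$ be the orthogonal projection onto $\Phi(H)$. Our instance is
\begin{equation}\label{eq:instance}
\lambda_i=\frac1n,\qquad\mu_i=(nP\iota_i)_\#\pi_k=(nP\iota_iC_k)_\#\nu_k,\qquad i=(v,k,\omega).
\end{equation}
For fixed $L$ it is computable in polynomial time.

Call a random vector $x\in\R^d$ \emph{feasible} if $x_{v,k,\omega}\sim\pi_k$ for all $(v,k,\omega)$, and set $e(x)=\|x-Px\|/\sqrt\Lambda$. By disintegration, the couplings of the $\mu_i$ are exactly the families $\xi_i=nP\iota_ix_i$ with $x$ feasible. For these, $\bar\xi=Px$ and $\|x\|^2=\Lambda$. Hence
\begin{equation}\label{eq:V}
V=\Lambda\big(1-\min_xe(x)^2\big).
\end{equation}

\begin{lemma}\label{lem:transfer}
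Let $x$ be feasible, and write $Px=\Phi b$ with $b\in H$. Let $v$ be uniform on $U$ and independent of the probability space that carries $x$.
\begin{enumerate}
\item We have $\vartheta\|b_v\|=\sqrt{1-e(x)^2}$ and $\W(\bp,\bp^{b_v})\le e(x)+2\kappa$.
\item For every event $E$, possibly depending on $v$, we have $\vartheta\|b_v\one_E\|\le e(x)+\sqrt{u(\Pb(E))}$.
\item In the Yes case of Proposition~\ref{prop:subspace}, $V\ge(1-4\kappa^2)\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first identity follows from \eqref{eq:iso}, and it implies $\|b_v\|\le2$. Draw $\omega$ uniformly from $\Omega$, independently of $x$, $v$ and $E$. Then $\xi_k=x_{v,k,\omega}$ has law $\pi_k$, the vector $Y_k=(\Phi b)_{v,k,\omega}$ has law $\tilde\pi_k^{b_v}$, and $\sum_k\|\xi_k-Y_k\|^2=e(x)^2$. So $\W(\bp,\tilde\bp^{b_v})\le e(x)$, and \eqref{eq:lip} completes the first part. The second part follows from $\sum_k\|Y_k\one_E\|^2=\vartheta^2\|b_v\one_E\|^2$ and the triangle inequality.

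For the third part, let $c$ be any random element of $H$. Coupling each block of $\Phi c$ optimally with the corresponding $\pi_k$ produces a feasible vector. Since $\Phi c$ lies in the range of $P$,
\begin{equation}\label{eq:upper}
\min_xe(x)^2\le\frac1\Lambda\sum_{v,k,\omega}W_2^2\big(\pi_k,\operatorname{Law}(\Phi c)_{v,k,\omega}\big).
\end{equation}
Take $c$ uniform on $\{b^1,\dots,b^p\}$. For fixed $(v,\omega)$, the law in \eqref{eq:upper} is the empirical measure of the points $y_k(\omega_j)$ for $p$ distinct indices $j$ that depend only on $v$. For uniform $\omega$ these points are independent samples from $\tilde\pi_k$. So the right side equals $\E\,\W(\bp,\hat\bp)^2\le4\kappa^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Choose $\kappa<\sqrt\Delta/4$ with $4\kappa^2\le\varepsilon$ and $(\sqrt\Delta-4\kappa)^2\ge\Delta-\varepsilon$. Lemma~\ref{lem:minimax} provides a rational system with $D(\bp)\ge\sqrt\Delta-\kappa$. Take $\tau$ from Lemma~\ref{lem:spread} with $\eta=\kappa$, and apply the construction to the subspaces of Proposition~\ref{prop:subspace}.

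In the Yes case, $V\ge(1-\varepsilon)\Lambda$ by Lemma~\ref{lem:transfer}. In the No case, for every feasible $x$ the vector $b_v$ is $\tau$-peaked with probability at most $\tau$. Lemmas~\ref{lem:spread} and \ref{lem:transfer} give $e(x)\ge\sqrt\Delta-4\kappa$, so $V\le(1-\Delta+\varepsilon)\Lambda$ by \eqref{eq:V}. This proves the first part.

For the second part, let $U$ be a single point and fix an integer $s>\tau^{-2}$. Let $H$ be spanned by $N$ unit vectors $a^1,\dots,a^N$ with disjoint supports, each having $s^2$ entries equal to $1/s$. Every $b\in H$ has $\max_j|b_j|\le|b|/s$, so none is $\tau$-peaked. As before, $V\le(1-\Delta+\varepsilon)\Lambda$.

Formulas \eqref{eq:V} and \eqref{eq:upper} also hold for $V_\N$, with $\N(0,\Cov\pi_k)$ in place of $\pi_k$. Take $c=N^{-1/2}\sum_lZ_la^l$ with independent standard normal $Z_l$. Then $(\Phi c)_{k,\omega}$ is Gaussian with covariance $N^{-1}\sum_lz_lz_l^T$, where $z_l=(\Phi a^l)_{k,\omega}$. For uniform $\omega$ the $z_l$ are bounded, independent and identically distributed, with mean zero and covariance $\Cov\tilde\pi_k$. As $N\to\infty$, the right side of \eqref{eq:upper} therefore tends to $\W(\N\bp,\N\tilde\bp)^2$, which is at most $\kappa^2$ by Gelbrich's inequality. Thus $V_\N\ge(1-\varepsilon)\Lambda$ for large $N$.
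\end{proof}

\section{Hardness of locating the barycenter}\label{sec:sampling}
We now pass from the variance to the barycenter itself and prove the second part of Theorem~\ref{thm:main1}. The result covers approximate solutions too, so it does not depend on the existence or uniqueness of minimizers.

\begin{theorem}\label{thm:sampling}
Let $\Delta(\C)>0$. There is a finite list of generators such that, for every $\varepsilon\in(0,1)$, there is $\eta>0$ for which each of the following implies $\mathrm{NP}=\mathrm{RP}$.
\begin{enumerate}
\item Some sampler satisfies \eqref{eq:informative} on every instance, for some $\eta$-barycenter $\rho_*$.
\item For some fixed $\gamma\ge0$ and $F\in\{F_1,F_q,F_{\rm cov}\}$, some sampler satisfies \eqref{eq:informative} on every instance, for some $\rho_*$ whose value in \eqref{eq:problem} is within $1/3$ of the infimum.
\end{enumerate}
\end{theorem}

The main step concerns the equation $\bp^b=\bp$. The map $\pi\mapsto\pi^b$ is known as the smoothing transform. Its exact fixed points are classically studied by iteration and an associated random walk \cite{DuLi,CR}, and we borrow both devices. Here $\bp$ is fixed and $b$ is the unknown, and we need a conclusion for approximate solutions that is uniform in the dimension of $b$.

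\begin{proposition}\label{prop:rigid}
Let $\bp$ be a system with $D(\bp)>0$, and let $\eta>0$. There is $\kappa_0>0$ such that every random vector $b$, of any dimension, with $\W(\bp,\bp^b)\le\kappa_0$ satisfies
\[
\E\sum_jb_j^2\,\one_{\{|b_j|\le1/4\}}\le\eta .
\]
\end{proposition}
\begin{proof}
Let $\kappa_0\le1/2$, and suppose that $b$ satisfies the hypothesis but not the conclusion. Comparing second moments gives $|\|b\|-1|\le\kappa_0$. Hence $c=b/\|b\|$ satisfies
\[
\W(\bp,\bp^c)\le2\kappa_0,\qquad\E\sum_jc_j^2\one_{\{|c_j|\le1/2\}}\ge\eta/4 .
\]
Put $c^{(1)}=c$. Let $c^{(N+1)}$ be the concatenation of the vectors $c_jc^{(N),j}$, where the $c^{(N),j}$ are independent copies of $c^{(N)}$, also independent of $c$. Then $\|c^{(N)}\|=1$ and $\bp^{c^{(N+1)}}=(\bp^{c^{(N)}})^c$. By \eqref{eq:lip} and induction,
\begin{equation}\label{eq:iterate}
\W\big(\bp,\bp^{c^{(N)}}\big)\le2N\kappa_0 .
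\end{equation}

Since $\|c\|=1$, the formula $\E\phi(\zeta)=\E\sum_{c_j\ne0}c_j^2\phi(\log_2|c_j|)$ defines the law of a real random variable $\zeta$, and $\Pb(\zeta\le-1)\ge\eta/4$. By independence, the same formula with $c^{(N)}$ in place of $c$ defines the law of a sum $\Sigma_N$ of $N$ independent copies of $\zeta$. Take $\tau$ from Lemma~\ref{lem:spread} with error $D(\bp)/2$, and put $R=\log_2(1/\tau)$. A $\tau$-peaked vector has an entry of modulus in $[\tau,1/\tau]$, so
\begin{equation}\label{eq:walk}
\Pb\big(c^{(N)}\text{ is $\tau$-peaked}\big)\le\tau^{-2}\,\Pb(|\Sigma_N|\le R).
\end{equation}
We claim that $\Pb(|\Sigma_N|\le R)\le\tau^3$ for some $N\le N_0$, where $N_0$ depends only on $\tau$ and $\eta$. Let $N_1=\lfloor2R\rfloor+1$ and $\beta=\min\{\eta/8,\tau^3/N_1\}$.

\smallskip\noindent\textbf{Case 1.} Some closed interval of length $1/2$ contains $\zeta$ with probability at least $1-\beta$. Since $\beta<\eta/4$, it meets $(-\infty,-1]$ and hence lies in $(-\infty,-1/2]$. So $\Sigma_{N_1}\le-N_1/2<-R$ with probability at least $1-N_1\beta\ge1-\tau^3$.

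\smallskip\noindent\textbf{Case 2.} Every closed interval of length $1/2$ contains $\zeta$ with probability less than $1-\beta$. The Kolmogorov--Rogozin inequality \cite{Rogozin} then states that every such interval contains $\Sigma_N$ with probability at most $C_0(N\beta)^{-1/2}$, with an absolute constant $C_0$. Thus $\Pb(|\Sigma_N|\le R)\le C_0(4R+1)(N\beta)^{-1/2}$, which is at most $\tau^3$ for an $N$ depending only on $\tau$ and $\beta$.

\smallskip
This proves the claim. For that $N$, \eqref{eq:walk} allows us to apply Lemma~\ref{lem:spread} to $c^{(N)}$, and \eqref{eq:iterate} gives $D(\bp)/2\le2N_0\kappa_0$. This is a contradiction once $\kappa_0<D(\bp)/(4N_0)$.
\end{proof}

The next lemma deals with the entropy term.

\begin{lemma}\label{lem:reg}
For $\gamma\ge0$ and $\eta>0$ there is $C$ with the following property. If $V\ge Cd$, then every $\rho_*$ whose value in \eqref{eq:problem} is within $1/3$ of the infimum is an $\eta$-barycenter.
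\end{lemma}
\begin{proof}
We have $F_{\rm cov}\le F_1\le F_q$, and all three are nonpositive on densities bounded by $1$. The convolution $\rho_1$ of a barycenter with the uniform measure on $[-\frac12,\frac12]^d$ has such a density, and $G(\rho_1)\ge V-d/12$ by \eqref{eq:gain}. Put $a^2=V-G(\rho_*)$ with $a\ge0$. Comparing $\rho_*$ with $\rho_1$, and using $\log t\le\sqrt t$, we obtain
\[
a^2\le d-2\gamma F(\rho_*)\le d+\gamma d\log\frac{2\pi e\,m_2(\rho_*)}d\le d+5\gamma\sqrt{d\,m_2(\rho_*)} .
\]
The equality case of \eqref{eq:gain} gives $\sqrt{m_2(\rho_*)}\le\sqrt V+a$. Hence $a^2\le(2+25\gamma^2)d+10\gamma\sqrt{dV}$, which is at most $\eta V$ when $V/d$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
By Lemma~\ref{lem:minimax} there is a rational system $\bp$ with $D(\bp)>0$; its generators form the list. Put $\alpha=\varepsilon/20$. Choose a rational $\tau\in(0,\alpha]$ with $u(18\tau)\le\alpha^2$, and take $\kappa_0$ from Proposition~\ref{prop:rigid} with error $\alpha^2$. Let $\kappa=\min\{\alpha,\kappa_0/5\}$ and $\eta=\kappa^2$.

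Assume the first statement. Given $H$ from Proposition~\ref{prop:subspace}, with $p$ as in Section~\ref{sec:construction}, we run the sampler on the instance \eqref{eq:instance}. From its output $Z$ we compute the $b'\in H$ with $\Phi b'=PZ$. We accept if more than $\tau|U|$ of the vectors $b'_v$ are $\tau$-peaked. In the No case we never accept. We will show that in the Yes case, for uniform $v$,
\begin{equation}\label{eq:goal}
\Pb(b'_v\text{ is $\tau$-peaked})>2\tau .
\end{equation}
We then accept with probability at least $\tau$, and a constant number of repetitions gives $\mathrm{NP}=\mathrm{RP}$.

In the Yes case $(1-4\kappa^2)\Lambda\le V\le\Lambda$. By \eqref{eq:near} there are $Y\sim\rho_*$ and a feasible $x$ with
\[
e(x)\le3\kappa,\qquad\|Y-Px\|\le\kappa\sqrt\Lambda .
\]
In particular $\|Y\|\le(1+\kappa)\sqrt\Lambda$. Couple $Z$ optimally with $Y$. Then \eqref{eq:informative} gives $\|PZ-Px\|\le\|Z-Px\|\le(1-\varepsilon+2\kappa)\sqrt\Lambda$. Writing $Px=\Phi b$ and using \eqref{eq:iso},
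\begin{equation}\label{eq:close}
\vartheta\|b'_v-b_v\|\le1-\varepsilon+2\alpha,\qquad1-3\alpha\le\vartheta\|b_v\|\le1 .
\end{equation}
It follows that $\|b'_v\|\le4$.

Suppose that \eqref{eq:goal} fails. The event $E=\{\max_j|b'_{v,j}|\ge\tau\}$ then has probability at most $2\tau+16\tau^2\le18\tau$, so $\vartheta\|b_v\one_E\|\le4\alpha$ by Lemma~\ref{lem:transfer}. The same lemma gives $\W(\bp,\bp^{b_v})\le5\kappa\le\kappa_0$. By Proposition~\ref{prop:rigid}, the entries of $b_v$ of modulus at most $1/4$ form a random vector of norm at most $\alpha$. Let $\hat b$ be obtained from $b_v\one_{E^c}$ by replacing these entries by zero. Since $\vartheta\le2$,
\[
\vartheta\|\hat b\|\ge1-3\alpha-4\alpha-2\alpha=1-9\alpha .
\]
Wherever $\hat b_j\ne0$ we have $|b_{v,j}|>1/4$ and $|b'_{v,j}|<\tau$, and so $|b'_{v,j}-b_{v,j}|\ge(1-4\tau)|\hat b_j|$. Therefore
\[
\vartheta\|b'_v-b_v\|\ge(1-4\alpha)(1-9\alpha)\ge1-13\alpha .
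\]
With \eqref{eq:close} this gives $\varepsilon\le15\alpha$, a contradiction. So \eqref{eq:goal} holds.

Finally, assume the second statement. In the Yes case $V\ge\Lambda/2=d/(2mK)$. Multiply all matrices in \eqref{eq:instance} by a fixed integer, large enough that the new instance has $V\ge Cd$ in the Yes case. By Lemma~\ref{lem:reg}, $\rho_*$ is then an $\eta$-barycenter. After dividing the output by the same integer, the argument above applies.
\end{proof}

\begin{remark}[Exactness of the dichotomy]
If $\Delta(\C)=0$, the task in the first part of Theorem~\ref{thm:sampling} is solvable for all $\varepsilon$ and $\eta$. Section~\ref{sec:prelim} and Theorem~\ref{thm:positive} give an $\eta$-barycenter $\N_\sigma(X)$ in polynomial time. It can be sampled to any fixed relative accuracy from a rational approximation of $X^{1/2}$ and fixed finite approximations of $\sigma$ and $\N(0,1)$.
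\end{remark}

\begin{remark}[Nondegenerate inputs]\label{rem:full}
Suppose that, for all large $d$, each generator in the list is the law of the first coordinates of a centered measure on $\R^d$ with identity covariance. Examples are $\nu^{\otimes d}$ and $\N_\sigma(I_d)$. We may then use these measures, with the $d\times d$ matrices $[B_i\ 0]+\beta I$ in place of $B_i$. Each of these is invertible for all but at most $d$ values of $\beta$. Every input moves by at most $\beta\sqrt d$ in $W_2$. So $\sqrt V$ changes by at most $\beta\sqrt d$, and $G(\rho)$ by at most $2\beta\sqrt{d\,m_2(\rho)}$. Since $d=mK\Lambda$, both reductions remain valid for small $\beta$, after adjusting $\varepsilon$ and $\eta$. For example, they apply to uniform measures on full-dimensional parallelepipeds, whose barycenter is unique \cite{AC}.
\end{remark}

\section{$\varphi$-exponential, product and log-concave measures}\label{sec:examples}
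In this last section we evaluate the defect. Throughout, $Z$ is a standard Gaussian vector.

\subsection{$\varphi$-exponential measures}
Let $\varphi$ be positive, continuous and increasing on $(0,\infty)$. Let $\exp_\varphi$ be the inverse of $t\mapsto\int_1^tds/\varphi(s)$, extended by zero to the left of its domain. When it exists, the centered $\varphi$-exponential measure on $\R^r$ with identity covariance has density $\psi(|x|^2)$, where $\psi(t)=\exp_\varphi(\lambda_\varphi-c_\varphi t)$; see \cite{KDLY}. The choice $\varphi(s)=s^q$ with $0<q<\frac{r+4}{r+2}$ gives the $q$-Gaussian measure, for which $\psi(t)$ is proportional to $(1-(1-q)c't)_+^{1/(1-q)}$ with $c'>0$.

\begin{theorem}\label{thm:phi}
Let $\C$ consist of the linear images of a $\varphi$-exponential measure $\nu$ on $\R^r$ as above, and let $\xi\sim\nu$.
\begin{enumerate}
\item $\Delta(\C)=0$ if and only if $\psi$ is completely monotone. For $q$-Gaussian measures this means $q\ge1$.
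\item If $\varphi(s)/s$ is nonincreasing, in particular if $q\le1$, then
\[
\Delta(\C)=1-c^2,\qquad c=\frac1r\int_0^1Q_{|\xi|}(t)\,Q_{|Z|}(t)\,dt,
\]
where $Q$ denotes the quantile function.
\end{enumerate}
\end{theorem}
\begin{proof}
By Bernstein's theorem, $\nu$ is a Gaussian scale mixture exactly when $\psi$ is completely monotone. This holds for $q\ge1$, and it fails for $q<1$ because the support is compact.

Two rotation invariant measures have a rotation invariant optimal coupling, and the difference of the coupled vectors has a scalar second moment matrix. Applying linear maps to this coupling shows that
\[
\Delta(\C)=\frac1r\min_\sigma W_2^2(\nu,\N_\sigma(I)).
\]
Let $\theta$ be the increasing map from the law of $|Z|$ to that of $|\xi|$. We claim that $\theta(t)/t$ is nonincreasing. The hypothesis on $\varphi$ makes $\psi$ log-concave. For $a>0$, the ratio of the densities of $|\xi|^2$ and $a^2|Z|^2$ is proportional to $\psi(t)e^{t/(2a^2)}$, so it exceeds one on an interval only. The difference of their distribution functions vanishes at $0$ and at $\infty$, and hence cannot pass from positive to negative values. Its sign at $a^2t^2$ is that of $at-\theta(t)$. As $a$ is arbitrary, the claim follows.

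Thus $\Theta(t)=\int_0^t\theta$ is convex in $t$ and concave in $t^2$. Let $S\ge0$ be independent of $Z$ with $\E S^2=1$, and let $\Theta^*$ be the convex conjugate. For any coupling, the inequalities of Young and Jensen give
\[
\E\langle\xi,SZ\rangle\le\E\Theta^*(|\xi|)+\E\Theta(S|Z|)\le\E\Theta^*(|\xi|)+\E\Theta(|Z|)=rc .
\]
By homogeneity, $r^{-1}W_2^2(\nu,\N_\sigma(I))\ge1-2c\sqrt{m_2(\sigma)}+m_2(\sigma)\ge1-c^2$ for all $\sigma$. Equality holds for $\sigma=\delta_c$.
\end{proof}

\subsection{Product measures, pairs of families and log-concave measures}

\begin{theorem}\label{thm:others}\
\begin{enumerate}
\item Let $\nu$ be a centered law on $\R$ with variance one. The linear images of the powers $\nu^{\otimes r}$, $r\ge1$, form a class of defect $1-c^2$, where $c=T(\nu,\N(0,1))$. It vanishes only for Gaussian $\nu$. For uniform $\nu$, $c^2=3/\pi$.
\item Let $m_2(\sigma_1)=m_2(\sigma_2)=1$. The class of all measures $\N_{\sigma_1}(A)$ and $\N_{\sigma_2}(A)$ has defect $\frac14W_2^2(\sigma_1,\sigma_2)$.
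\item The class of all centered log-concave measures has defect in $[1-3/\pi,1)$.
\end{enumerate}
\end{theorem}

By the second part, Gaussian inputs and Student inputs with a fixed number (greater than two) of degrees of freedom are tractable separately, but hard when they occur together.

\begin{proof}
1. Couple the coordinates of $\xi\sim\nu^{\otimes r}$ monotonically with those of $Z$. Then $\xi-cZ$ has covariance $(1-c^2)I$, so $\Delta\le1-c^2$. Conversely, for any coupling and any $S\ge0$,
\[
|\xi-SZ|^2\ge|\xi|^2-\langle\xi,Z\rangle_+^2/|Z|^2 .
\]
The quantity $\langle\xi,Z\rangle/r$ is at most the value of $T$ at the empirical measures of the coordinates of $\xi$ and of $Z$. As $r\to\infty$, this value tends to $c$ and $|Z|^2/r$ tends to $1$ in probability, uniformly over couplings. Moreover $\langle\xi,Z\rangle_+^2/(r|Z|^2)\le|\xi|^2/r$, and the latter variables are uniformly integrable. Hence $\Delta\ge1-c^2$. For uniform $\nu$, Gaussian integration by parts gives $c=2\sqrt3\int(2\pi)^{-1}e^{-t^2}dt=\sqrt{3/\pi}$.

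2. We have $W_2^2(\N_\sigma(A),\N_{\sigma'}(A))\le W_2^2(\sigma,\sigma')\tr A$. Taking for $\sigma$ the midpoint of $\sigma_1$ and $\sigma_2$ gives the upper bound. By the triangle inequality, $2\sqrt\Delta\ge r^{-1/2}W_2(\N_{\sigma_1}(I_r),\N_{\sigma_2}(I_r))$. The right side is at least the distance between the laws of $S_j|Z|/\sqrt r$, $S_j\sim\sigma_j$, and this tends to $W_2(\sigma_1,\sigma_2)$.

3. The lower bound follows from the first part. For the upper bound we use the theorem of Klartag and Lehec \cite{KL}: there is an absolute constant $C$ such that every log-concave density on $\R^k$ with identity covariance is bounded by $C^k$. Its differential entropy $\mathsf h$ is therefore at least $-k\log C$.

Up to an isometry, a member of the class is the law of $M^{1/2}\xi$, where $\xi$ is log-concave with identity covariance and $M=\operatorname{diag}(M_1,\dots,M_r)$ with $M_1\ge\dots\ge M_r$. As in \cite{Talagrand}, couple $\xi$ and $Z$ by the Knothe map, so that $\xi_j$ is an increasing function of $Z_j$ given the earlier coordinates. Gaussian integration by parts and Jensen's inequality give
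\[
\E\xi_jZ_j=\E\frac{\partial\xi_j}{\partial Z_j}\ge\exp\E\log\frac{\partial\xi_j}{\partial Z_j}=\frac{\exp\mathsf h(\xi_j\mid\xi_1,\dots,\xi_{j-1})}{\sqrt{2\pi e}} .
\]
Each marginal $(\xi_1,\dots,\xi_k)$ is log-concave with identity covariance. By the chain rule and the arithmetic-geometric mean inequality, $\sum_{j\le k}\E\xi_jZ_j\ge kc_0$ for all $k$, where $c_0=1/(C\sqrt{2\pi e})$. Summation by parts yields $\E\langle\xi,MZ\rangle\ge c_0\tr M$. Hence $\|M^{1/2}(\xi-c_0Z)\|^2\le(1-c_0^2)\tr M$, and $\Delta\le1-c_0^2$.
\end{proof}

\end{document}
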